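\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[The exact rank of divergence-free Fourier features]{How many stations does incompressibility save? The exact rank of divergence-free Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many point measurements are needed to reconstruct a divergence-free field $\beta(\pmb x)=\sum_{\omega\in\Lambda}\beta_\omega e^{i\omega\cdot\pmb x}$ on $\R^d$. Without the constraint, $K$ frequencies require $K$ stations. We prove that the number of stations saved by incompressibility is exactly the largest number of disjoint bases of $\R^d$ among the frequencies. This follows from a formula for the rank of the interpolation problem at almost every set of stations. The formula holds in every dimension and for every finite frequency set, with no exceptional cases. It also gives the exact number of stations needed when the frequencies are unknown lattice points. It extends to any single first order linear differential equation with constant coefficients, and it fails for two such equations.
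\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Velocity measurements of wind and water are expensive, and a flow must often be reconstructed from a small number of stations. Physical knowledge is used to make up for the missing data, most commonly the knowledge that the flow is nearly incompressible. The work \cite{kst} reconstructs the wind over Sweden with a sum of Fourier features, whose frequencies are sampled adaptively from a lattice and whose divergence is penalised. In \cite{tempone} and \cite{espath}, zero divergence is imposed as a constraint. It is natural to ask what this knowledge is worth, measured in stations. Since an adaptive method can return any set of frequencies, the answer should not assume that this set is a box, a ball or in general position.

For scalar fields, counting parameters is enough. Interpolation in a $K$-dimensional space of analytic functions is uniquely solvable at almost every set of $K$ points, see \cite{dsv}. The argument adds one point at a time and uses that a nonzero function is nonzero almost everywhere. For vector fields it only shows that a new station gives one new condition, although $d$ numbers are measured. Existing results on divergence-free interpolation avoid this difficulty. Matrix-valued kernels \cite{nw} use a space that depends on the stations. The work \cite{chukaji} constructs divergence-free polynomial interpolants at arbitrary stations, with a degree that grows linearly in their number.

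The difficulty is well known in algebraic geometry. For the values and gradients of polynomials of bounded total degree, the Alexander--Hirschowitz theorem \cite{ah} shows that the parameter count is correct apart from a list of exceptions, and \cite{bo} extends this to partial derivative data. The closest general results known to us are those of Blomenhofer and Casarotti \cite{bc1,bc2}. They cover spaces of vector-valued functions on which a symmetry group acts irreducibly, and they confirm the parameter count outside a window around the critical number of points. Spaces of Fourier features are reducible under translations, and for them the parameter count can be far from correct. Corrections that take the form of a maximum over subspaces appear in the theory of random codes \cite{lms}. There each coordinate, which corresponds to a frequency here, carries its own random parameter. In our problem the frequencies are fixed, and their additive relations can cause cancellation.

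In this paper, we compute the rank of divergence-free Fourier interpolation exactly, for every dimension, frequency set and number of stations. To our knowledge this has not been done before. The proof combines two known devices. One is to send points to infinity, as in Draisma's tropical approach to secant dimensions \cite{draisma}. The other is to split the problem wherever a counting inequality becomes tight, as in \cite{hv} and \cite{bcct}. The new step is a walk along the edges of the convex hull of the frequencies, chosen so that no inequality loses more than one unit at a time. Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:models} describes the models. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. The proofs are given in the Appendix.

\section{Problem formulation}\label{sec:problem}
Throughout, $d\geq 2$ and $\Lambda\subset\R^d$ is a set of $K\geq1$ distinct frequencies. A frequency that has been sampled several times is counted once. The product $\omega\cdot\beta=\sum_j\omega_j\beta_j$ is bilinear, also for complex vectors. Subspaces and lines pass through the origin unless they are called affine.

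\subsection{Data}
The data consists of stations $X=(\pmb x_1,\dots,\pmb x_N)$ in $\R^d$ and one velocity vector $\pmb u_n\in\C^d$ for each station. We work with complex fields. If $\Lambda=-\Lambda$, the space defined below is the complexification of its real fields, so the statements on rank hold equally for real fields and real data.

\subsection{Divergence-free interpolation}
The divergence-free fields with frequencies in $\Lambda$ form the space
\[
 U_\Lambda=\Big\{\beta(\pmb x)=\sum_{\omega\in\Lambda}\beta_\omega e^{i\omega\cdot\pmb x}\colon\ \beta_\omega\in\C^d,\ \omega\cdot\beta_\omega=0\Big\}.
\]
Its dimension is $(d-1)K$, plus one if $0\in\Lambda$. The \textit{sampling map} is
\[
 S_X\beta=(\beta(\pmb x_1),\dots,\beta(\pmb x_N)).
\]
It is injective on $U_\Lambda$ when the stations determine the field, and surjective onto $\C^{dN}$ when all data can be interpolated.

\subsection{Generic rank}\label{sec:generic}
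The \textit{generic rank} $r_N(\Lambda)$ is the largest rank of $S_X$ on $U_\Lambda$ over all choices of $N$ stations. Stations that attain it are called \textit{generic} for $\Lambda$. The minors of $S_X$ are entire functions of $X$, and a nonzero entire function vanishes only on a null set of real points. Hence almost every $X$ is generic, and allowing complex stations does not increase the rank. In particular, independent stations drawn from any density are generic with probability one. Since $\Z^d$ has countably many finite subsets, almost every $X$ is generic for all of them at once.

\section{Models}\label{sec:models}
\subsection{Fourier models}
\subsubsection{Fixed frequencies}
For a given $\Lambda$, the amplitudes $\beta_\omega\in\C^d$ in \cite{kst} minimise a loss of the form
\begin{equation}\label{eq:loss}
 \frac1N\sum_{n=1}^N\|\beta(\pmb x_n)-\pmb u_n\|^2+\lambda\|\beta\|_S^2+\eta\sum_{\omega\in\Lambda}|\omega\cdot\beta_\omega|^2,
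\end{equation}
where $\|\cdot\|_S$ is a Sobolev norm. Let $\eta>0$ and $\lambda=0$. The minimiser is then unique exactly when $S_X$ is injective on $U_\Lambda$, and the minimum is zero for all data exactly when $S_X$ is surjective.

There is a simple obstruction to injectivity. Let $V\subseteq\R^d$ be a subspace. The fields in $U_\Lambda$ that are everywhere orthogonal to $V$ form a space of dimension $K\codim V-|\Lambda\setminus V|$, because the constraint holds automatically at the frequencies in $V$. Each station imposes at most $\codim V$ conditions on these fields. Thus the kernel of $S_X$ has dimension at least
\begin{equation}\label{eq:delta0}
 (K-N)\codim V-|\Lambda\setminus V|.
\end{equation}
Let $n_\Lambda(V)$ be the number of nonzero frequencies in $V$. Subtracting \eqref{eq:delta0} from $\dim U_\Lambda$, we find that the rank is at most
\begin{equation}\label{eq:R}
 R_N(\Lambda,V)=N\codim V+K\dim V-n_\Lambda(V).
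\end{equation}
The subspaces $\{0\}$ and $\R^d$ give the parameter counts $dN$ and $\dim U_\Lambda$.

\subsubsection{Adaptive frequencies}
When the frequencies are trained as well, the model is the union $\Sigma_K$ of the spaces $U_\Lambda$ over all $\Lambda\subset\Z^d$ with $|\Lambda|=K$. We say that $\beta\in\Sigma_K$ is \textit{identified} if no other field in $\Sigma_K$ has the same values at the stations.

\subsubsection{General first order constraints}
We also consider fields $\beta\colon\R^m\to\C^d$ with frequencies in $\Lambda\subset\R^m$, subject to one scalar equation
\begin{equation}\label{eq:pde}
 a_0\cdot\beta+\sum_{j=1}^m a_j\cdot\partial_j\beta=0,\qquad a_0,\dots,a_m\in\C^d.
\end{equation}
In terms of the amplitudes this reads $p(\omega)\cdot\beta_\omega=0$, where $p(\omega)=a_0+i\sum_j\omega_ja_j$ is the \textit{symbol}. One example is mass conservation in an atmosphere whose density decays exponentially with height. Another is an incompressible time-dependent flow, measured at scattered points in space and time.

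\subsection{Benchmarking models}
\subsubsection{Unconstrained fields}
Without a constraint, the components are interpolated separately and the generic rank is $d\min(N,K)$. The stations determine the field exactly when $N\geq K$.

\subsubsection{Curl-free fields}\label{sec:curl}
The following example shows that counting over subspaces does not give the rank for every differential constraint. It is the classical exception for quadrics in \cite{ah}. Let $\Lambda\subset\Z^3$ consist of the six vectors $e_j+e_k$, $1\leq j\leq k\leq3$, and require $\beta_\omega\in\C\omega$. The set $\Lambda$ is the union of the two bases
\[
 \{2e_1,\ 2e_2,\ e_1+e_3\}\quad\text{and}\quad\{2e_3,\ e_1+e_2,\ e_2+e_3\}.
\]
The fields with values in a subspace $W$ therefore form a space of dimension at most $2\dim W$, and no subspace prevents two stations from determining the field. However, for any two stations there is a nonzero $g=\sum_{j=1}^3c_je^{ix_j}$ that vanishes at both. The nonzero field $\nabla(g^2)$ belongs to the model and also vanishes at both. Since $\omega_1+\omega_2+\omega_3=2$ on $\Lambda$, this model is defined by two equations of the form \eqref{eq:pde} for the components of $\beta$, namely
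\[
 2i\beta^{(j)}=\partial_j\big(\beta^{(1)}+\beta^{(2)}+\beta^{(3)}\big),\qquad j=1,2.
\]

\section{Results}\label{sec:results}
Our main result is that for divergence-free fields there are no obstructions other than \eqref{eq:R}.

\begin{theorem}\label{thm:rank}
For every finite nonempty $\Lambda\subset\R^d$ and every $N\geq0$, the following holds:
\begin{enumerate}[(a)]
\item The generic rank is
\[
 r_N(\Lambda)=\min_{V\subseteq\R^d}\big\{N\codim V+K\dim V-n_\Lambda(V)\big\},
\]
where $V$ ranges over all subspaces.
\item If $V$ attains the minimum and $X$ is generic, then every field in $U_\Lambda$ that vanishes at the stations is everywhere orthogonal to $V$.
\end{enumerate}
\end{theorem}

Let $b(\Lambda)$ be the largest number of pairwise disjoint bases of $\R^d$ contained in $\Lambda$. Let $c(\Lambda)$ be the smallest number of linearly independent sets that cover $\Lambda\setminus\{0\}$.

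\begin{corollary}\label{cor:count}
For generic stations, the following holds:
\begin{enumerate}[(a)]
\item The stations determine the fields in $U_\Lambda$ if and only if $N\geq K-b(\Lambda)$.
\item All data can be interpolated in $U_\Lambda$ if and only if $N\leq K-c(\Lambda)$.
\end{enumerate}
\end{corollary}

In the plane, let $\mu$ be the largest number of nonzero frequencies on one line. Theorem~\ref{thm:rank} then reads
\[
 r_N(\Lambda)=\min\{2N,\ \dim U_\Lambda,\ N+K-\mu\}.
\]
When the last term is the smallest, the fields that the stations fail to see are shear flows, directed perpendicularly to that line.

For the grid $\Lambda=\{-M,\dots,M\}^d$ the parameter count is always correct. Indeed, a subspace $V$ of dimension $j$ projects injectively onto some $j$ coordinates, so by convexity
\[
 n_\Lambda(V)\leq(2M+1)^j-1\leq\tfrac jd(K-1).
\]
Hence $R_N(\Lambda,V)\geq(1-\frac jd)\,dN+\frac jd\dim U_\Lambda$, and
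\begin{equation}\label{eq:grid}
 r_N(\Lambda)=\min\{dN,\ (d-1)K+1\}.
\end{equation}

Because Theorem~\ref{thm:rank} has no exceptions, it can be applied to all competing frequency sets at once. This gives exact results for the adaptive model. Define
\[
 b^*(\Lambda)=\min_{0<\dim V<d}\left\lfloor\frac{|\Lambda\setminus V|}{\codim V}\right\rfloor .
\]

\begin{theorem}\label{thm:adaptive}
Let $X$ be generic for all finite subsets of $\Z^d$, and let $\Lambda\subset\Z^d$ have $K\geq2$ elements. Then the following holds:
\begin{enumerate}[(a)]
\item Every field in $U_\Lambda$ is identified if and only if $N\geq 2K-b^*(\Lambda)$.
\item Almost every field in $U_\Lambda$ is identified if and only if $s=K-N$ satisfies
\begin{equation}\label{eq:ae}
 s\leq b(\Lambda),\qquad ds<K-1,\qquad (d-1)s<|\Lambda\setminus V|\ \text{ for every line }V.
\end{equation}
The smallest such $N$ is $K-b(\Lambda)$ or $K-b(\Lambda)+1$.
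\end{enumerate}
\end{theorem}

For typical amplitudes, not knowing the frequencies therefore costs at most one station. In the plane with $0\notin\Lambda$, the threshold in (a) is $K+\mu$, compared with $2K$ for unconstrained fields. Table~\ref{tab:counts} lists the numbers for frequencies in general position.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{l c c}
\hline
Task & Unconstrained & Divergence-free\\
\hline
Recover all fields, known frequencies & $N\geq K$ & $N\geq K-\lfloor \frac Kd\rfloor$\\
Recover almost all fields, unknown frequencies & $N\geq K+1$ & $N\geq K-\lfloor\frac{K-2}{d}\rfloor$\\
Recover all fields, unknown frequencies & $N\geq 2K$ & $N\geq 2K-\lfloor\frac{K-1}{d-1}\rfloor$\\
Interpolate all data & $N\leq K$ & $N\leq K-\lceil \frac Kd\rceil$\\
\hline
\end{tabular}
\medskip
\caption{Necessary and sufficient conditions on the number of generic stations, when $\Lambda\subset\Z^d$ has $K\geq d$ elements and any $d$ of them are linearly independent. Competing frequency sets are arbitrary $K$-element subsets of $\Z^d$.}
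\label{tab:counts}
\end{table}

Lastly, the rank formula holds for any one equation of first order.

\begin{theorem}\label{thm:pde}
Let $\Lambda\subset\R^m$ have $K\geq1$ elements. On the space of solutions of \eqref{eq:pde} with frequencies in $\Lambda$, sampling at $N$ points of $\R^m$ has generic rank
\[
 \min_{V\subseteq\C^d}\Big\{N\codim V+K\dim V-\big|\{\omega\in\Lambda\colon 0\neq p(\omega)\in V\}\big|\Big\},
\]
where $V$ ranges over all complex subspaces.
\end{theorem}

By Section~\ref{sec:curl}, the corresponding count over subspaces can be wrong for two equations.

\section{Discussion}\label{sec:discussion}
The Fourier series model in \cite{kst} uses a rescaled planar grid with $M=10$, so that $K=441$ and $\dim U_\Lambda=442$. By \eqref{eq:grid}, divergence-free interpolation in this model is uniquely solvable at exactly $221$ generic stations. The data set in \cite{kst} has $171$ stations. At $171$ generic stations, any data whatsoever is matched by a $100$-dimensional family of divergence-free fields, so exact fit cannot be used to test incompressibility. Moreover, as $\lambda\to0$ the minimiser of \eqref{eq:loss} tends to the member of this family with the smallest Sobolev norm, whatever the value of $\eta>0$. By Corollary~\ref{cor:count}(b), all data can also be matched with any $400$ distinct nonzero frequencies, provided that no line contains more than $229$ of them. We have not checked that the actual station coordinates are generic.

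The authors of \cite{kst} propose two ways to make the divergence penalty more effective. The first is to work in three dimensions. Corollary~\ref{cor:count} shows that the constraint then saves at most a third of the stations, compared with half in the plane. This assumes that the vertical velocity is measured too. If it is not, the constraint places no restriction on the horizontal amplitudes at frequencies with $\omega_3\neq0$. The second proposal is to couple two layers through a weighted sum of their divergences. This is an equation \eqref{eq:pde} with $m=2$, $d=4$ and $p(\omega)=i(w_1\omega,w_2\omega)$, so Theorem~\ref{thm:pde} gives its rank. Since the symbol does not span $\C^4$, determining both layers still takes $K$ stations.

Our results concern exact rank. They do not bound the condition number, and noisy data may require more stations than the thresholds above. We also do not know whether Theorem~\ref{thm:pde} holds for one equation of higher order. The proof uses that the preimage of a subspace under the symbol is an affine subspace, which is a property of first order equations.

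\section{Conclusion}
We found the generic rank of divergence-free interpolation with an arbitrary finite set of Fourier features. Incompressibility saves one station for each basis in a largest family of disjoint bases among the frequencies. For almost all amplitudes, all but at most one of these stations are still saved when the frequencies must be learned from a lattice.

\section{Appendix}
We prove a more general rank formula, stated in a form that is suited to induction. The results of Section~\ref{sec:results} are deduced from it afterwards.

Let $E$ be a finite-dimensional complex vector space with dual $F$. For a subspace $V\subseteq F$, let $V^\perp\subseteq E$ be its annihilator. A \textit{system} $\A$ in $F$ consists of a set $\Lambda\subset\R^m$ of $K\geq 1$ frequencies and a subspace $A_\omega\subseteq F$ for each $\omega\in\Lambda$. Its space of fields is
\[
 U(\A)=\Big\{\sum_{\omega\in\Lambda}\beta_\omega e^{i\omega\cdot\pmb x}\colon\ \beta_\omega\in A_\omega^\perp\Big\}.
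\]
Let $h_N(\A)$ be the smallest dimension of the kernel of $S_X$ on $U(\A)$, over all $X\in(\C^m)^N$. As in Section~\ref{sec:generic}, it is attained at almost every real $X$. Define
\[
 \delta(V)=(K-N)\dim(F/V)-\sum_{\omega\in\Lambda}\dim\big((A_\omega+V)/V\big),\qquad
 \Delta_N(\A)=\max_{V\subseteq F}\delta(V).
\]
Note that $\delta$ is integer-valued and $\delta(F)=0$.

We call $\A$ \textit{admissible} if there are an affine subspace $L\subseteq\R^m$, possibly empty, a map $p\colon\R^m\to F$ that is affine over $\R$ on $L$ and zero outside $L$, and a vertex $\xi$ of the polytope $\conv\Lambda$, such that
\begin{equation}\label{eq:adm}
 A_\omega=\C\,p(\omega)\quad\text{for }\omega\in\Lambda\setminus\{\xi\},\qquad\text{and}\qquad p(\xi)\in A_\xi .
\end{equation}
Thus only the vertex $\xi$ can carry more than one constraint.

\begin{proposition}\label{prop:main}
In this setting, the following holds:
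\begin{enumerate}[(a)]
\item For every $X$ and every subspace $V\subseteq F$, the fields in $U(\A)$ that take values in $V^\perp$ and vanish at the stations form a space of dimension at least $\delta(V)$. In particular, $h_N(\A)\geq\Delta_N(\A)$.
\item If $\A$ is admissible, then $h_N(\A)=\Delta_N(\A)$ for every $N\geq0$.
\end{enumerate}
\end{proposition}

The proof needs two lemmas. We call $\zeta\in\Lambda$ a \textit{successor} of the vertex $\xi$ if there is $v\in\R^m$ with $\xi\cdot v>\zeta\cdot v$ and
\begin{equation}\label{eq:succ}
 \zeta\cdot v>\omega\cdot v\qquad\text{for all }\omega\in\Lambda\setminus\{\xi,\zeta\}.
\end{equation}
A successor is a vertex of $\conv(\Lambda\setminus\{\xi\})$.

\begin{lemma}\label{lem:succ}
Let $K\geq2$ and let $\xi$ be a vertex of $\conv\Lambda$. Then $\xi$ has a successor, and $\Lambda$ lies in the affine hull of $\xi$ and its successors.
\end{lemma}

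\begin{proof}
A polytope lies in the affine hull of the edges at any one of its vertices \cite{ziegler}. It is therefore enough to find a successor on each edge $e$ at $\xi$. Choose $v_0$ such that $\omega\cdot v_0$ attains its maximum over $\conv\Lambda$ exactly on $e$, with $v_0=0$ if $\conv\Lambda=e$. Let $\zeta$ be the point of $(\Lambda\cap e)\setminus\{\xi\}$ closest to $\xi$. Then $v=v_0+\varepsilon(\xi-\zeta)$ has the required properties for small $\varepsilon>0$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $N\geq1$ and let $\zeta$ be a successor of $\xi$. Let $\widetilde\A$ be the system on $\Lambda\setminus\{\xi\}$ with $\widetilde A_\zeta=A_\xi+A_\zeta$ and all other subspaces unchanged. Then $h_N(\A)\leq h_{N-1}(\widetilde\A)$.
\end{lemma}

\begin{proof}
Choose $\pmb x_1,\dots,\pmb x_{N-1}$ attaining $h_{N-1}(\widetilde\A)$. With $v$ as in \eqref{eq:succ} and $t>0$, put $\pmb x_N=-itv$, so that $e^{i\omega\cdot\pmb x_N}=e^{t\omega\cdot v}$. Let $P$ be a projection of $E$ onto $A_\xi^\perp$. For $\beta\in U(\A)$, the condition $\beta(\pmb x_N)=0$ is equivalent to $T_t\beta=0$, where
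\[
 T_t\beta=\big(e^{-t\xi\cdot v}P+e^{-t\zeta\cdot v}(I-P)\big)\sum_{\omega\in\Lambda}\beta_\omega e^{t\omega\cdot v}.
\]
Since $(I-P)\beta_\xi=0$, the maps $T_t$ converge as $t\to\infty$ to
\[
 T_\infty\beta=\beta_\xi+(I-P)\beta_\zeta .
\]
The two terms lie in complementary subspaces. Hence $T_\infty\beta=0$ if and only if $\beta_\xi=0$ and $\beta_\zeta\in A_\xi^\perp$, that is, if and only if $\beta\in U(\widetilde\A)$. The map
\[
 \beta\mapsto\big(\beta(\pmb x_1),\dots,\beta(\pmb x_{N-1}),T_t\beta\big)
\]
on $U(\A)$ thus has a kernel of dimension $h_{N-1}(\widetilde\A)$ at $t=\infty$. Rank is lower semicontinuous, so the kernel is no larger for large finite $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) A field in $U(\A)$ takes values in $V^\perp$ exactly when $\beta_\omega\in(A_\omega+V)^\perp$ for all $\omega$. This subspace has dimension $\dim(F/V)-\dim((A_\omega+V)/V)$. Each station imposes at most $\dim V^\perp=\dim(F/V)$ conditions on such fields, which proves the claim.

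(b) We prove $h_N(\A)\leq\Delta_N(\A)$ for all $N$ by induction on $K+\dim F$. If $N=0$, then $h_N(\A)=\dim U(\A)=\delta(\{0\})$. If $N\geq K$, then $h_N(\A)=0=\delta(F)$. This is because the $K$ exponentials are linearly independent, so that their values at some $K$ points form an invertible matrix. We may therefore assume $1\leq N\leq K-1$. Take $L$, $p$ and $\xi$ as in \eqref{eq:adm}. There are three cases.

\medskip
\textit{Case 1: $A_\xi=F$.} Every field has $\beta_\xi=0$, so deleting $\xi$ from $\Lambda$ does not change $U(\A)$. It does not change $\delta(V)$ either, since both terms in its definition decrease by $\dim(F/V)$. The smaller system is admissible with any choice of vertex, and the induction hypothesis applies.

\medskip
\textit{Case 2: there is a subspace $V\neq\{0\},F$ such that $\delta(W)\leq\delta(V)$ for all $W\supseteq V$.} Define two systems on $\Lambda$ by
\[
 A'_\omega=A_\omega\cap V\subseteq V,\qquad A''_\omega=(A_\omega+V)/V\subseteq F/V.
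\]
Their fields take values in $E/V^\perp$ and in $V^\perp$, respectively. Both are admissible with the vertex $\xi$. For $\A''$, compose $p$ with the quotient map. For $\A'$, replace $L$ by the affine subspace $\{\omega\in L\colon p(\omega)\in V\}$ and set $p$ to zero outside it. Using $\dim((A+W)/W)=\dim A-\dim(A\cap W)$, we get
\[
 \delta'(W)=\delta(W)-\delta(V)\quad\text{for }W\subseteq V,\qquad
 \delta''(W/V)=\delta(W)\quad\text{for }W\supseteq V.
\]
It follows that $\Delta_N(\A')\leq\Delta_N(\A)-\delta(V)$ and $\Delta_N(\A'')=\delta(V)$.

Choose $X$ attaining both $h_N(\A')$ and $h_N(\A'')$. Reduction modulo $V^\perp$ maps the kernel of $S_X$ on $U(\A)$ into the kernel on $U(\A')$. The fields that are mapped to zero are exactly those in the kernel on $U(\A'')$. By the induction hypothesis,
\[
 h_N(\A)\leq h_N(\A')+h_N(\A'')=\Delta_N(\A')+\Delta_N(\A'')\leq\Delta_N(\A).
\]

\medskip
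\textit{Case 3: neither of the above holds.} A maximiser of $\delta$ other than $\{0\}$ and $F$ would put us in Case 2. Hence
\begin{equation}\label{eq:slack}
 \delta(V)\leq\Delta_N(\A)-1\qquad\text{for all }V\neq\{0\},F.
\end{equation}

We claim that $\xi$ has a successor $\zeta$ with $A_\xi\cap A_\zeta=\{0\}$. Suppose that it does not. Successors exist by Lemma~\ref{lem:succ}, and each of them satisfies $0\neq p(\zeta)\in A_\xi$. So $A_\xi\neq\{0\}$, and all successors lie in the affine subspace
\[
 L_0=\{\omega\in L\colon p(\omega)\in A_\xi\}.
\]
By the same lemma, $\Lambda$ lies in the affine hull $H$ of $L_0$ and $\xi$. If $\xi\in L$, then $\xi\in L_0$ by \eqref{eq:adm}, and $H=L_0$. If $\xi\notin L$, then $L_0\subseteq H\cap L\subsetneq H$ and $\dim H=\dim L_0+1$, so $H\cap L=L_0$. In both cases $\Lambda\cap L\subseteq L_0$. As $p$ vanishes outside $L$, we obtain $A_\omega\subseteq A_\xi$ for every $\omega\in\Lambda$. For all $W\supseteq A_\xi$ this gives
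\[
 \delta(W)=(K-N)\dim(F/W)\leq\delta(A_\xi).
\]
Since $A_\xi\neq\{0\},F$, we are in Case 2. This contradiction proves the claim.

Form $\widetilde\A$ from this $\zeta$ as in Lemma~\ref{lem:merge}. It is admissible with the same $L$ and $p$ and with the vertex $\zeta$. Let $\widetilde\delta$ be its function $\delta$ for $N-1$ stations. The difference between the numbers of frequencies and stations is unchanged. Writing a bar for images in $F/V$, we therefore have
\[
 \widetilde\delta(V)-\delta(V)=\dim\overline{A}_\xi+\dim\overline{A}_\zeta-\dim(\overline{A}_\xi+\overline{A}_\zeta)=\dim(\overline{A}_\xi\cap\overline{A}_\zeta).
\]
This is at most one, since $\dim A_\zeta\leq1$. It is zero for $V=F$, and by the claim it is zero for $V=\{0\}$. Together with \eqref{eq:slack}, this gives $\Delta_{N-1}(\widetilde\A)\leq\Delta_N(\A)$. Lemma~\ref{lem:merge} and the induction hypothesis now yield
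\[
 h_N(\A)\leq h_{N-1}(\widetilde\A)=\Delta_{N-1}(\widetilde\A)\leq\Delta_N(\A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pde} and~\ref{thm:rank}]
Identify $E=\C^d$ with its dual through the bilinear product, and put $A_\omega=\C\,p(\omega)$, where $p$ is the symbol. This system is admissible with $L=\R^m$ and any vertex. We have
\begin{align*}
 \dim U(\A)&=dK-|\{\omega\in\Lambda\colon p(\omega)\neq0\}|,\\
 \delta(V)&=(K-N)\codim V-|\{\omega\in\Lambda\colon p(\omega)\notin V\}|.
\end{align*}
By Proposition~\ref{prop:main}(b) the generic rank is $\dim U(\A)-\max_V\delta(V)$, which is Theorem~\ref{thm:pde}.

For the divergence, $p(\omega)=i\omega$. Given a complex subspace $V$, the real span of $\Lambda\cap V$ has dimension at most $\dim V$. So $\Lambda\cap V$ lies in a real subspace of dimension $\dim V$, whose complexification gives at least as large a value of $\delta$. It is thus enough to consider real subspaces, which proves Theorem~\ref{thm:rank}(a). If $V$ attains the minimum and $X$ is generic, then the kernel has dimension $\delta(V)$. By Proposition~\ref{prop:main}(a), the fields in the kernel that are orthogonal to $V$ already fill this dimension. This proves Theorem~\ref{thm:rank}(b).
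\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
For a finite set of vectors, the packing and covering theorems of Edmonds \cite{edmonds1,edmonds2} state that
\begin{equation}\label{eq:edmonds}
 b(\Lambda)=\min_{V\neq\R^d}\left\lfloor\frac{|\Lambda\setminus V|}{\codim V}\right\rfloor,\qquad
 c(\Lambda)=\max_{V\neq\{0\}}\left\lceil\frac{n_\Lambda(V)}{\dim V}\right\rceil .
\end{equation}
By Theorem~\ref{thm:rank}, the sampling map is injective exactly when \eqref{eq:delta0} is at most zero for all $V$. This means $K-N\leq b(\Lambda)$. It is surjective exactly when $R_N(\Lambda,V)\geq dN$, or equivalently $(K-N)\dim V\geq n_\Lambda(V)$, for all $V$. This means $K-N\geq c(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\Lambda'$ denote a $K$-element subset of $\Z^d$ and put $\Gamma=\Lambda\cup\Lambda'$, so that $U_\Gamma=U_\Lambda+U_{\Lambda'}$.

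(a) Every field in $U_\Lambda$ is identified if and only if $S_X$ is injective on every $U_\Gamma$. It is enough to consider $\Lambda'$ disjoint from $\Lambda$, since each $\Gamma$ is contained in such a union. By Corollary~\ref{cor:count}, it remains to show that the minimum of $b(\Gamma)$ over these $\Lambda'$ is $b^*(\Lambda)$.

For $0<\dim V<d$ we have $|\Gamma\setminus V|\geq|\Lambda\setminus V|\geq b^*(\Lambda)\codim V$. For $V=\{0\}$ we have
\[
 \frac{|\Gamma\setminus\{0\}|}{d}\geq\frac{2K-1}{d}\geq\frac{K-1}{d-1}\geq b^*(\Lambda),
\]
where the last step uses a line that contains a point of $\Lambda$. So $b(\Gamma)\geq b^*(\Lambda)$ by \eqref{eq:edmonds}. Conversely, let $V$ attain $b^*(\Lambda)$. We may replace $V$ by a subspace of the same dimension that contains $\Lambda\cap V$ and is spanned by lattice vectors. Then $V$ contains infinitely many lattice points, and we can choose $\Lambda'\subset V$ disjoint from $\Lambda$. Now $\Gamma\setminus V=\Lambda\setminus V$, so $b(\Gamma)\leq b^*(\Lambda)$.

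(b) Write $b=b(\Lambda)$. If $s>b$, then $S_X$ is not injective on $U_\Lambda$ and no field is identified. Assume $s\leq b$. We compare ranks, as is done for generic sparse signals in \cite{tropp}. For $\Lambda'\neq\Lambda$, the fields in $U_\Lambda$ whose values can be matched in $U_{\Lambda'}$ form a subspace. This subspace is proper exactly when
\begin{equation}\label{eq:jump}
 r_N(\Gamma)>r_N(\Lambda').
\end{equation}
There are countably many $\Lambda'\neq\Lambda$, and almost every field in $U_\Lambda$ lies in none of the spaces $U_{\Lambda'}$. Hence almost every field is identified if and only if \eqref{eq:jump} holds for all $\Lambda'\neq\Lambda$.

Suppose that \eqref{eq:jump} fails for some $\Lambda'\neq\Lambda$, and let $V$ minimise $R_N(\Gamma,\cdot)$. By \eqref{eq:R},
\[
 R_N(\Gamma,V)-R_N(\Lambda',V)=\sum_{\omega\in\Lambda\setminus\Lambda'}\big(\dim V-\mathbf 1_{\{0\neq\omega\in V\}}\big).
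\]
The sum is nonempty and its terms are nonnegative. Since
\[
 r_N(\Lambda')\leq R_N(\Lambda',V)\leq R_N(\Gamma,V)=r_N(\Gamma)=r_N(\Lambda'),
\]
all terms vanish. So either $V=\{0\}$, or $V$ is a line that contains $\Lambda\setminus\Lambda'$. Furthermore $R_N(\Lambda',V)=r_N(\Lambda')\leq\dim U_{\Lambda'}$, which by \eqref{eq:delta0} means $s\codim V\geq|\Lambda'\setminus V|$. If $V=\{0\}$, this gives $ds\geq K-1$. If $V$ is a line, then $\Lambda\setminus V\subseteq\Lambda'\setminus V$, and it gives $(d-1)s\geq|\Lambda\setminus V|$. In both cases \eqref{eq:ae} fails.

Conversely, suppose that \eqref{eq:ae} fails. We have $db\leq K$, and $(d-1)b\leq|\Lambda\setminus V|$ for every line $V$. So \eqref{eq:ae} holds whenever $s\leq b-1$, which also gives the last sentence of the theorem. Thus $s=b$, and there are two possibilities.

First let $db\geq K-1$. Choose $\Lambda'\neq\Lambda$ consisting of $0$ and $K-1$ vectors $(t,t^2,\dots,t^d)$ with distinct positive integers $t$. Then $c(\Lambda')=\lceil(K-1)/d\rceil\leq s$. By Corollary~\ref{cor:count} we get $r_N(\Lambda')=dN$, so \eqref{eq:jump} fails.

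Otherwise $db\leq K-2$, and some line $V$ has $|\Lambda\setminus V|=(d-1)b\leq K-2$. This line contains a nonzero frequency of $\Lambda$. Form $\Lambda'$ by replacing it with a nonzero lattice point of $V\setminus\Lambda$. This changes none of the numbers \eqref{eq:R}, so
\[
 r_N(\Lambda')=r_N(\Lambda)=\dim U_\Lambda=R_N(\Lambda,V)=R_N(\Gamma,V)\geq r_N(\Gamma).
\]
Again \eqref{eq:jump} fails, and the proof is complete.
\end{proof}

\end{document}
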